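# Robust Stability of Optimization-based State Estimation under Outliers and Data Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving horizon estimation (MHE) is often given a non-quadratic cost in order to reject outliers. Its stability theory for nonlinear systems, however, bounds the estimation error in terms of all measurement errors, outliers included. This work determines when that dependence can be removed. We consider analytic nonlinear systems with bounded states, whose readings are lost or replaced by arbitrary values at random times. First, we prove that MHE with horizon $T$ and penalties $|\cdot|^{1/T}$ contracts the estimation error, except with a probability exponentially small in $T$. It suffices that the system is exponentially detectable and that each reading is more likely, by a fixed margin, to be clean than to be an outlier. The error bound does not involve the outliers, no sensor redundancy is needed, and the inputs may be generated by feedback. Second, we show that the result is sharp. Exponential detectability is necessary, the measurements become useless at outlier probability $1/2$, and the conclusion fails for $C^\infty$ systems at arbitrarily small outlier probabilities.

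## I. Introduction

An optimization-based state estimator fits a system trajectory to the measurements and reports its final state. Full information estimation (FIE) fits the whole record, and moving horizon estimation (MHE) fits a recent window of it. One attraction of the approach is the freedom to choose the cost function. In particular, a slowly growing penalty on the fitting errors is expected to suppress outliers.

The stability theory rests on incremental input/output-to-state stability (i-IOSS) [1], [2]. Robust stability of MHE under bounded disturbances was proved by Hu [3] and Müller [4]. Later work showed that i-IOSS characterizes the existence of robustly stable estimators [5], [6], and that its exponential form yields exponentially stable MHE [6], [7]. All these bounds grow with the size of every measurement error. The resulting gap is visible in [3]. In one experiment there, a 1-norm penalty copes well with outliers that occur with probability $0.1$, although the stability theorem treats them as ordinary noise. This raises the question of how many outliers a detectable nonlinear system can tolerate, and which cost attains that number.

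MHE for linear systems with a limited number of outliers per window is analyzed in [8], [9]. Robust losses for nonlinear MHE are proposed in [10], [11], which do not determine a tolerable rate of arbitrary outliers. Secure estimation [12] and sample-based detectability [13] work with the hypothesis that the state can still be recovered after data are deleted.

The closest results concern linear time-invariant systems with Gaussian noise. Kar, Sinopoli and Moura [14] showed that the Kalman filter remains stochastically bounded at every positive packet arrival rate. Chen, Koehler, Moitra and Yau [15] handled randomly timed adversarial outliers at every rate below $1/2$, for observable systems whose state matrix has bounded powers. We adopt their corruption model and extend it to losses and feedback. Their algorithm runs in polynomial time and has sharp statistical guarantees, neither of which is sought here. Their proof uses concentration of the observability Gramian, a tool that does not apply to the global behavior of a nonlinear system. Indeed, a chaotic system offers exponentially many false trajectories, from which an adversary may pick one that matches the outlier times.

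This paper answers the question for analytic systems. First, we prove that a cost of the type used in [3], with its exponents set to $1/T$, rejects outliers at every rate below $1/2$. It also tolerates losses at every rate below $1$, and its convergence rate is arbitrarily close to the rate of detectability (Theorem 1). Second, we prove that such a system admits an exponentially stable estimator under these corruptions, at every confidence level, if and only if it admits one without them (Theorem 2). Third, we show that analyticity cannot be relaxed to smoothness (Theorem 3).

Several ingredients have precedents. Passing a contraction from one window to the next follows [3]. In static regression, $\ell_a$ decoding is known to approach the threshold $1/2$ as $a\to0$ [16]. The chains in Section IV are a variant of the eluder sequences of Russo and Van Roy [17], and we count them as in sample compression [18]. Noetherian arguments in observability go back at least to [19]. The main new step is a bound on such chains for analytic dynamics that holds at exponentially small scales, uniformly in the input.

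Section II gives the preliminaries, and Section III defines the measurement model and the estimator. Section IV shows that detectability survives random corruption. Section V proves the stability theorems, and Section VI gives examples. Sections VII and VIII contain a discussion and the conclusion. The Appendix proves a lemma on analytic functions.

## II. Notation and Preliminaries

The set of integers from $a$ to $b$ is $\mathbb I_{a:b}$, and $|\cdot|$ is the Euclidean norm. We write $\boldsymbol x_{a:b}=(x_a,\dots,x_b)$ and $\|\boldsymbol x_{a:b}\|=\max_{a\le\tau\le b}|x_\tau|$, and omit the range when it is clear. An empty maximum is zero. Given a horizon $T\ge1$, we abbreviate
$$[z]:=|z|^{1/T}.$$
This function satisfies
$$[z+z']\le[z]+[z'],\qquad [z+z']\le2^{1/T}\max\{[z],[z']\}.\tag{1}$$

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t)+v_t.\tag{2}$$
Here $x_t\in\mathbb X\subset\mathbb R^n$ is the state, $u_t\in\mathbb U$ is a known input, $w_t\in\mathbb W$ is a process disturbance, and $y_t\in\mathbb R^p$ is the measurement. The sets $\mathbb X,\mathbb U,\mathbb W$ are compact subsets of Euclidean spaces, and $0\in\mathbb W$. A *trajectory* is a finite solution of the state equation that obeys these constraints. The set $\mathbb X$ need not be invariant.

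**Definition 1 (Exponential detectability).** The system is exponentially detectable with rate $\lambda\in(0,1)$ if there is $c_0\ge1$ such that any two trajectories with the same input satisfy
$$|x_t-x_t'|\le c_0\max\Big\{\lambda^t|x_0-x_0'|,\ \|\boldsymbol w_{0:t-1}\|,\ \|\boldsymbol w'_{0:t-1}\|,\ \max_{\tau\le t,\;i\le p}|h_i(x_\tau)-h_i(x'_\tau)|\Big\}.\tag{3}$$

This property is implied by exponential i-IOSS with linear gains, which is the usual hypothesis for MHE and can be certified by matrix inequalities [7].

**Assumption 1 (Analyticity).** There is an open set $\mathbb O\supset\mathbb X$ such that $h$ is real analytic on $\mathbb O$, $f$ is real analytic near $\mathbb O\times\mathbb U\times\mathbb W$, and $f(x,u,0)\in\mathbb O$ for all $x\in\mathbb O$ and $u\in\mathbb U$.

For models composed of polynomials, sines, exponentials and sigmoids, one can take $\mathbb O=\mathbb R^n$.

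Fix a finite union of closed cubes $\mathbb X_1\subset\mathbb O$ whose interior contains $\mathbb X$. By compactness there is $L\ge1$ such that, on $\mathbb X_1\times\mathbb U\times\mathbb W$,
$$\begin{aligned}|f(x,u,w)-f(x',u,w')|&\le L\max\{|x-x'|,|w|,|w'|\},\\ |h(x)-h(x')|&\le L|x-x'|.\end{aligned}\tag{4}$$
When (3) holds, we also take $L\ge c_0$.

Given an input sequence, a *nominal pair of length $\tau$* consists of two solutions $\boldsymbol z_{0:\tau}$ and $\boldsymbol z'_{0:\tau}$ of $z_{k+1}=f(z_k,u_k,0)$ that lie in $\mathbb X_1$. Its output differences are $\Delta_{k,i}:=h_i(z_k)-h_i(z'_k)$. By (4),
$$[\Delta_{k,i}]\le L^2[z_0-z_0']\qquad\text{for }k\le T.\tag{5}$$

## III. Optimization-based State Estimation with Unreliable Measurements

Each scalar reading $y_{t,i}$ has a status $\sigma_{t,i}$. It equals $1$ if the reading is *clean*, $0$ if it is *lost*, and $-1$ if it is an *outlier*. The estimator knows which readings are lost, but not which are outliers. Let $v^{c}_t$ be the vector obtained from $v_t$ by setting to zero all entries that are not clean.

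**Assumption 2 (Margin $\delta$).** There is a filtration $(\mathcal F_t)_{t\ge-1}$ such that $u_t$ and $\sigma_t$ are $\mathcal F_t$-measurable and
$$\mathbb E[\sigma_{t,i}\mid\mathcal F_{t-1}]\ge\delta\qquad\text{for all }t,i.$$

Independent outliers of probability $\rho$ give $\delta=1-2\rho$. Independent losses of probability $\rho$ give $\delta=1-\rho$. The statuses of different sensors may be correlated in any way, and the input may depend on past statuses through feedback. No further condition is placed on the initial state or the disturbances. In particular, the outlier values are unbounded. As long as Assumption 2 holds, they may even be chosen with knowledge of future statuses.

Given a prior $\bar x_{t-T}\in\mathbb X$ and weights $b,q>0$, put $N:=p(T+1)$ and define
$$\begin{aligned}\text{MHE:}\quad\min\ \ &b\,|\chi_{t-T}-\bar x_{t-T}|^{1/T}+q\,\|\boldsymbol\omega_{t-T:t-1}\|^{1/T}+\frac1N\sum_{\tau=t-T}^{t}\ \sum_{i:\,\sigma_{\tau,i}\ne0}|\nu_{\tau,i}|^{1/T}\\ \text{subject to}\ \ &\chi_{\tau+1}=f(\chi_\tau,u_\tau,\omega_\tau),\quad \nu_{\tau,i}=y_{\tau,i}-h_i(\chi_\tau),\\ &\chi_\tau\in\mathbb X,\quad\omega_\tau\in\mathbb W.\end{aligned}\tag{6}$$
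The feasible set is compact and contains the true trajectory, so a minimizer exists. The estimate $\hat x_t$ is the final state $\chi_t$ of any minimizer. The cost combines a prior term, a max term and an averaged term, as in [3]. What is new is that the exponent is tied to the horizon.

For $t<T$, we start from $\hat x_0=\bar x_0\in\mathbb X$ and let $\hat x_t$ be a point of $\mathbb X$ nearest to $f(\hat x_{t-1},u_{t-1},0)$. By (4), this open-loop prediction satisfies
$$|x_t-\hat x_t|\le(2L)^t\max\{|x_0-\bar x_0|,\|\boldsymbol w_{0:t-1}\|\}.\tag{7}$$

In general, an *estimator* is any sequence of maps from $\bar x_0$, the inputs and the received readings to $\hat x_t$. An *experiment* is a random choice of trajectory, prior, measurement errors and statuses up to some time $t$.

**Definition 2 (RGES with confidence).** An estimator is robustly globally exponentially stable (RGES) with rate $\mu\in(0,1)$ and confidence $1-\eta$ at margin $\delta$ if there is a constant $C$ with the following property. For every $t$ and every experiment satisfying Assumption 2,
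$$|x_t-\hat x_t|\le C\max\Big\{\mu^t|x_0-\bar x_0|,\ \max_{\tau<t}\mu^{t-\tau}|w_\tau|,\ \max_{\tau\le t}\mu^{t-\tau}|v^c_\tau|\Big\}\tag{8}$$
holds on an event of probability at least $1-\eta$.

The outliers do not appear in (8). When all readings are clean, (8) is the usual RGES inequality [7].

## IV. Detectability under Random Corruption

In this section the window is $\mathbb I_{0:T}$, and $\sum_{\tau,i}$ runs over all its $N$ readings. The first lemma restates detectability in terms of the averages that occur in (6).

**Lemma 1 (Averaged detectability).** Let (3) and (4) hold, and let $\lambda'>\lambda$. There is $\kappa\in(0,\lambda]$ such that the following holds for all sufficiently large $T$. If two trajectories with the same input and a number $S\ge0$ satisfy
$$[x_0-x_0']\le S,\qquad\max\Big\{[\|\boldsymbol w\|],\ [\|\boldsymbol w'\|],\ \frac1N\sum_{\tau,i}[h_i(x_\tau)-h_i(x'_\tau)]\Big\}\le\kappa S,$$
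then $[x_T-x'_T]\le\lambda'S$.

*Proof.* The case $S=0$ is clear, so let $S>0$. Call a time $\tau$ *exceptional* if $[h_i(x_\tau)-h_i(x'_\tau)]>\lambda S$ for some $i$. The number $J$ of exceptional times is at most $\kappa N/\lambda\le2p\kappa T/\lambda$.

Divide the window into pieces. Each step $\tau\to\tau+1$ with an exceptional endpoint is a piece, and so is each maximal run of the remaining steps. There are at most $4J+1$ pieces.

Put $r_\tau=|x_\tau-x'_\tau|$. Using (4) for pieces of the first kind and (3) for those of the second, we find that every piece from $\tau$ to $\tau'$ satisfies
$$r_{\tau'}\le(L/\lambda)\max\{\lambda^{\tau'-\tau}r_\tau,\ (\lambda S)^T\}.$$
By induction, $r_\tau\le(L/\lambda)^j\lambda^\tau S^T$ at the end $\tau$ of the $j$th piece. Hence
$$[r_T]\le(L/\lambda)^{8p\kappa/\lambda+1/T}\lambda S.$$
The right side is at most $\lambda'S$ if $\kappa$ is small and $T$ is large. ∎

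Next we show that a few of the output differences of a nominal pair reveal where the others can be large. Fix a sensor $i$ and an input sequence. For a nominal pair with $z_0\ne z_0'$, define
$$g_\tau:=\frac{[\Delta_{\tau,i}]}{2L^2[z_0-z_0']}.$$
By (5), $g_\tau\in[0,1/2]$.

Fix thresholds $0<\theta<\theta'<1$, and let $\mathcal S\subset\mathbb I_{0:T}$. A time $\tau\le T$ is *free for $\mathcal S$* if some nominal pair of length $\tau$, called a *witness*, satisfies
$$g_k\le\theta\ \text{ for all }k\in\mathcal S\text{ with }k<\tau,\qquad g_\tau>\theta'.$$
This property depends only on $\mathcal S\cap\mathbb I_{0:\tau-1}$ and $\boldsymbol u_{0:\tau-1}$. The set $\mathcal S$ is a *chain* if each of its elements is free for $\mathcal S$.

**Lemma 2 (Chains are short).** Let Assumption 1 hold, and fix $\theta,\theta'$ and $\gamma>0$. For all sufficiently large $T$ and all input sequences, every chain has at most $\gamma T$ elements.

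*Proof.* Let $H_k(x;\boldsymbol u)$ be the value of $h_i$ after $k$ nominal steps from $x$. The set
$$K=\{\pi=(x,\xi,r,\varsigma):\ x\in\mathbb X_1,\ x+r\xi\in\mathbb X_1,\ |\xi|=1,\ r\ge0,\ 0\le\varsigma\le1\}$$
is compact and semialgebraic. Define
$$G_k(\pi;\boldsymbol u)=\varsigma\,\frac{H_k(x+r\xi;\boldsymbol u)-H_k(x;\boldsymbol u)}{r}.$$
The numerator is analytic and vanishes at $r=0$, so $G_k$ is analytic near $K\times\mathbb U^k$. Apply Lemma 4 of the Appendix with $R=2/\gamma$ and $\beta=\ln\theta'/\ln\theta$, and let $m$ be the resulting integer. Take $T$ so large that $s:=\theta^T\le1/m$ and $m\le\gamma T/2$.

We claim that no chain contains elements $\tau_0<\dots<\tau_m$ with $\tau_j-\tau_0\le Rj$ for all $j$. Suppose that one does, and take a witness for each $\tau_j$. The two states of this witness at time $\tau_0$ differ, because $g_{\tau_j}>0$. Define $\pi_j$ by
$$x=z'_{\tau_0},\qquad r=|z_{\tau_0}-z'_{\tau_0}|,\qquad\xi=\frac{z_{\tau_0}-z'_{\tau_0}}r,\qquad\varsigma=\frac{r}{(2L^2)^T|z_0-z_0'|}.$$
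Then $\pi_j\in K$ by (4). Shift the input so that it starts at time $\tau_0$. For $l\le j$, the number $|G_{\tau_l-\tau_0}(\pi_j;\boldsymbol u)|$ equals $(g_{\tau_l})^T$ for this witness. It is therefore at most $s$ for $l<j$, and larger than $(\theta')^T=s^\beta$ for $l=j$. This contradicts Lemma 4 and proves the claim.

Now list a chain as $\tau_1<\dots<\tau_k$. By the claim, for each $l\le k-m$ there is $j\in\mathbb I_{1:m}$ with $\tau_{l+j}-\tau_l>Rj$. Start at $l=1$ and make such jumps until the index exceeds $k-m$. Adding the inequalities gives $T\ge R(k-m)$. Hence $k\le\gamma T/2+m\le\gamma T$. ∎

The chain bound yields a law of large numbers that holds for all nominal pairs at once.

**Lemma 3 (Clean readings outweigh outliers).** Let Assumptions 1 and 2 hold with $\delta\in(0,1]$, and let $\varepsilon>0$. There is $c>0$ such that, for all sufficiently large $T$, there is an event of probability at least $1-e^{-cT}$ on which every nominal pair of length $T$ satisfies
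$$\frac1N\sum_{\tau,i}\sigma_{\tau,i}[\Delta_{\tau,i}]\ \ge\ \frac\delta N\sum_{\tau,i}[\Delta_{\tau,i}]-\varepsilon[z_0-z_0'].\tag{9}$$
The event is determined by the inputs and statuses in the window. The constant $c$ and the required size of $T$ do not depend on the experiment.

*Proof.* Choose an integer $M\ge2$ with $6L^2/M\le\varepsilon$. Then choose $\gamma\in(0,1)$ with $\gamma\ln(e/\gamma)\le M^{-2}$. For each level $k\in\mathbb I_{1:M}$, use the thresholds
$$\theta=\frac k{2M},\qquad\theta'=\frac{k+1}{2M}.$$
Take $T$ so large that Lemma 2 applies to every level and sensor. For a sensor $i$, a level $k$ and a set $\mathcal S$, let $\mathcal D_{i,k}(\mathcal S)$ be the set of times outside $\mathcal S$ that are free for $\mathcal S$.

*a) The event.* Fix $i$, $k$ and a deterministic set $\mathcal S$. The inputs $\boldsymbol u_{0:\tau-1}$ for which $\tau\in\mathcal D_{i,k}(\mathcal S)$ form the projection of a $\sigma$-compact set, and hence a Borel set. Thus the event $\{\tau\in\mathcal D_{i,k}(\mathcal S)\}$ belongs to $\mathcal F_{\tau-1}$. By Assumption 2 and the Azuma–Hoeffding inequality,
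$$\sum_{\tau\in\mathcal D_{i,k}(\mathcal S)}(\delta-\sigma_{\tau,i})\le\frac{2(T+1)}M\tag{10}$$
fails with probability at most $e^{-2(T+1)/M^2}$.

There are at most $(e/\gamma)^{\gamma(T+1)}\le e^{(T+1)/M^2}$ sets $\mathcal S$ with at most $\gamma T$ elements. So (10) holds for all these sets, all $i$ and all $k$, except with probability at most $pMe^{-(T+1)/M^2}$. For large $T$ this is at most $e^{-cT}$, where $c=1/(2M^2)$. We now work on this event.

*b) Approximation of a pair.* If $z_0=z'_0$, then (9) is trivial. Otherwise fix the pair and a sensor $i$. For each level $k$, build a set $\mathcal S_k$ by scanning $\tau=0,\dots,T$. Add $\tau$ if it is free for the current set and the given pair has $g_\tau\le k/(2M)$. The resulting set is a chain, so (10) applies to $\mathcal D_k:=\mathcal D_{i,k}(\mathcal S_k)$. Moreover,
$$\Big\{\tau:g_\tau>\frac{k+1}{2M}\Big\}\subset\mathcal D_k\subset\Big\{\tau:g_\tau>\frac k{2M}\Big\}.$$
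The first inclusion holds because such a time is not added, while the given pair is a witness for it. The second holds because a free time is left out of $\mathcal S_k$ only if $g_\tau>k/(2M)$.

Let $n_\tau$ be the number of levels $k$ with $\tau\in\mathcal D_k$. Since $g_\tau\le1/2$, the inclusions give
$$0\le g_\tau-\frac{n_\tau}{2M}\le\frac1M.$$
Using $|\delta-\sigma_{\tau,i}|\le2$ and (10), we obtain
$$\sum_\tau(\delta-\sigma_{\tau,i})g_\tau\le\frac1{2M}\sum_{k=1}^M\sum_{\tau\in\mathcal D_k}(\delta-\sigma_{\tau,i})+\frac{2(T+1)}M\le\frac{3(T+1)}M.$$
Multiplying by $2L^2[z_0-z'_0]/N$ and summing over $i$ proves (9). ∎

## V. Robust Stability of MHE

**Theorem 1 (Stability of MHE under outliers and losses).** Let Assumption 1 hold, and let the system be exponentially detectable with rate $\lambda$. For every $\delta\in(0,1]$ and $\mu\in(\lambda,1)$, there are positive constants $b,q,c,T_0$ and $\Lambda\ge2L$ such that the following statements hold for all $T\ge T_0$ and all experiments satisfying Assumption 2.

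a) For each $t\ge T$ there is an event of probability at least $1-e^{-cT}$ on which, for every prior $\bar x_{t-T}\in\mathbb X$, every minimizer of (6) satisfies
$$|x_t-\hat x_t|\le\max\big\{\mu^T|x_{t-T}-\bar x_{t-T}|,\ \Lambda^T\|\boldsymbol w_{t-T:t-1}\|,\ \Lambda^T\|\boldsymbol v^c_{t-T:t}\|\big\}.\tag{11}$$

b) Let the priors be $\bar x_{t-T}=\hat x_{t-T}$, and put $k=\lfloor e^{cT/2}\rfloor$. For each $t<(k+1)T$, inequality (8) holds with $C=(\Lambda/\mu)^T$ and probability at least $1-e^{-cT/2}$. For every later $t$, the same is true after adding $\mu^{kT}\operatorname{diam}\mathbb X$ to its right side.

*Proof.* a) *Choice of constants.* Choose $a\in(1,2]$ with $\lambda':=\mu/a^2>\lambda$, and take $\kappa$ from Lemma 1. Set
$$q=16L^2,\qquad b=\frac{\kappa}{2/\delta+3L^2}.$$
Choose $\varepsilon\in(0,b)$ so small that
$$\varepsilon\le\frac\mu{8L},\qquad b+\varepsilon(q+L^2+3)\le a(b-\varepsilon),\tag{12}$$
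and put $\Lambda=\mu/\varepsilon$. Take $c$ from Lemma 3. Let $T_0$ be so large that, for $T\ge T_0$:

- Lemmas 1 and 3 apply;
- $2^{1/T}\le a$ and $[L\operatorname{diam}\mathbb X]\le2$;
- every point within distance $2^{-T}$ of $\mathbb X$ lies in $\mathbb X_1$.

Relabel the window as $\mathbb I_{0:T}$ and work on the event of Lemma 3. For a minimizer $(\boldsymbol\chi,\boldsymbol\omega,\boldsymbol\nu)$, define
$$P=[\chi_0-\bar x_0],\qquad\Omega=[\|\boldsymbol\omega\|],\qquad W=\max\{[\|\boldsymbol w\|],[\|\boldsymbol v^c\|]\},$$
$$S=\max\{[x_0-\bar x_0],\ W/\varepsilon\}.$$
Inequality (11) is equivalent to $[x_T-\chi_T]\le\mu S$. This is immediate if $S>2/\mu$. We may therefore assume $S\le2/\mu$, which gives $W\le\varepsilon S\le1/(4L)$.

*Reduction to a nominal pair.* Comparing the minimizer with the true trajectory gives
$$bP+q\Omega+\frac1N\sum_{\sigma_{\tau,i}\ne0}\big([\nu_{\tau,i}]-[v_{\tau,i}]\big)\le b[x_0-\bar x_0]+qW.\tag{13}$$
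Since $\nu_{\tau,i}-v_{\tau,i}=h_i(x_\tau)-h_i(\chi_\tau)$, each summand is at least $-2$ by (1). Also $b[x_0-\bar x_0]\le2$. Hence
$$\Omega\le4/q+W\le1/(2L).$$

Let $\boldsymbol z$ and $\boldsymbol z'$ be the nominal solutions starting at $x_0$ and $\chi_0$. Induction using (4) gives
$$|z_\tau-x_\tau|\le L^\tau\|\boldsymbol w\|\le2^{-T},\qquad|z'_\tau-\chi_\tau|\le L^\tau\|\boldsymbol\omega\|\le2^{-T}.$$
So they form a nominal pair, and
$$h_i(x_\tau)-h_i(\chi_\tau)=\Delta_{\tau,i}+\zeta_{\tau,i},\qquad[\zeta_{\tau,i}]\le L^2(W+\Omega).\tag{14}$$

*Cancellation of the outliers.* Dropping indices, we have $\nu=v+\Delta+\zeta$. For a clean reading, (1) gives $[\Delta]\le[\nu]+[v]+[\zeta]$, and $[v]\le W$. For an outlier, (1) gives $[v]\le[\nu]+[\Delta]+[\zeta]$. In both cases,
$$[\nu]-[v]\ge\sigma[\Delta]-2W-L^2(W+\Omega).$$
The right side does not contain the outlier value.

Put $E=\frac1N\sum_{\tau,i}[\Delta_{\tau,i}]$. Insert the last inequality into (13), and use (9) together with $[x_0-\chi_0]\le P+S$ and $W\le\varepsilon S$. This yields
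$$(b-\varepsilon)P+(q-L^2)\Omega+\delta E\le\big(b+\varepsilon(q+L^2+3)\big)S\le a(b-\varepsilon)S,$$
where the last step is (12). All terms on the left are nonnegative, so
$$P\le aS,\qquad\Omega\le2bS,\qquad E\le2bS/\delta.$$

*Contraction.* By the second inequality in (1), $[x_0-\chi_0]\le a^2S$. Both $W$ and $\Omega$ are at most $2bS\le\kappa S$. By (14),
$$\frac1N\sum_{\tau,i}[h_i(x_\tau)-h_i(\chi_\tau)]\le E+L^2(W+\Omega)\le(2/\delta+3L^2)bS=\kappa S.$$
Lemma 1, applied with $a^2S$ in place of $S$, gives $[x_T-\chi_T]\le\lambda'a^2S=\mu S$.

b) Let $j=\min\{k,\lfloor t/T\rfloor\}$, and apply a) to the $j$ windows that end at $t,t-T,\dots,t-(j-1)T$. All the events hold with probability at least $1-ke^{-cT}\ge1-e^{-cT/2}$. When (11) is iterated, a disturbance at a time $\tau$ in the window ending at $t-lT$ acquires the factor
$$\mu^{lT}\Lambda^T\le(\Lambda/\mu)^T\mu^{t-\tau}.$$
The error at time $t-jT$ acquires the factor $\mu^{jT}$. Bound this error by (7) if $t<(k+1)T$, and by $\operatorname{diam}\mathbb X$ otherwise. ∎

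*Remark 1.* The event in a) depends only on the inputs and statuses. On that event, (11) holds simultaneously for all true trajectories and all outlier values. The additive term in b) is doubly exponentially small in $T$.

An estimator that uses the full record can remove the additive term. This leads to an exact characterization.

**Theorem 2 (Necessary and sufficient conditions).** Let Assumption 1 hold. For every $\delta\in(0,1]$, the following are equivalent:

1) The system is exponentially detectable.
2) For every $\eta\in(0,1)$, some estimator is RGES with confidence $1-\eta$ at margin $\delta$.
3) Some estimator satisfies (8), for some $C$ and $\mu\in(0,1)$, whenever all readings are clean.

If 1) holds with rate $\lambda$, then 2) holds with any rate $\mu\in(\lambda,1)$ and with $C$ bounded by a polynomial in $1/\eta$.

At margin $\delta=0$, an RGES estimator with confidence greater than $1/2$ exists if and only if (3) holds without its output term for some $c_0$ and $\lambda$.

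*Proof.* 1) ⇒ 2). Apply Theorem 1 with a rate $\mu'\in(\lambda,\mu)$. At time $t$, cut the past into consecutive windows of lengths $T,T+1,T+2,\dots$, going backwards from $t$. Stop when the remaining initial piece is shorter than the next length. Use open-loop prediction on that piece. Then solve (6) on the windows from oldest to newest, each with its own horizon and with the preceding result as its prior.

Inequality (11) holds on all windows except with probability at most
$$\sum_{j\ge0}e^{-c(T+j)}=\frac{e^{-cT}}{1-e^{-c}}.$$
Let $T\ge T_0$ be the smallest integer for which this is at most $\eta$.

The $j$th piece, counted backwards from $j=0$, ends at time $t-a_j$, where $a_j=jT+j(j-1)/2$. By (7) and (11), a disturbance in that piece enters the final bound with a factor at most $(\mu')^{a_j}\Lambda^{T+j}$. So does the initial error, if the piece is the initial one. Every time $\tau$ in the piece satisfies $t-\tau\le a_j+T+j$. Hence (8) holds with
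$$C=(\Lambda/\mu)^T\,\sup_{j\ge0}\ (\mu'/\mu)^{j(j-1)/2}(\Lambda/\mu)^j<\infty.$$
Since $T=O(1+\ln(1/\eta))$, this constant is polynomial in $1/\eta$.

2) ⇒ 3). Apply 2) to deterministic experiments in which all readings are clean.

3) ⇒ 1). We use the argument of [1], [5]. Take two trajectories with the same input. Give the estimator the prior $x_0$ and the readings $y_\tau=h(x_\tau)$. These data arise from the first trajectory without measurement noise, and from the second with noise $h(x_\tau)-h(x'_\tau)$. Adding the two instances of (8) gives (3).

*The case $\delta=0$.* Take two trajectories with the same input, and use the prior $x_0$. At each time report $h(x_\tau)$ or $h(x'_\tau)$ according to an independent fair coin. Either trajectory explains these data with $v^c=0$ and independent outliers of probability $1/2$. If the confidence exceeds $1/2$, both instances of (8) hold at some common outcome. Therefore
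$$|x_t-x'_t|\le2C\max\{\mu^t|x_0-x_0'|,\|\boldsymbol w\|,\|\boldsymbol w'\|\}.$$
Conversely, suppose that (3) holds without its output term. The implication 1) ⇒ 3), applied with $h\equiv0$, gives an estimator that needs no readings. ∎

Thus, for every analytic system that is exponentially detectable and needs its measurements, the critical outlier probability is exactly $1/2$.

## VI. Examples

### A. A linear system

Let $x_{t+1}=A(u_t)x_t+B(u_t)+w_t$, with $h$ linear and $A$ continuous. Here Lemma 2 has an explicit form, obtained by a standard determinant argument (cf. [17]).

We have $(g_\tau)^T=|c_\tau^\top\xi|$, where $\xi=(z_0-z'_0)/|z_0-z'_0|$ and $c_\tau$ is a vector of norm at most $1$ determined by the inputs. For a chain $\tau_1<\dots<\tau_k$, put
$$\Sigma_j=\theta^{2T}I+\sum_{l\le j}c_{\tau_l}c_{\tau_l}^\top.$$
A witness for $\tau_j$ satisfies $\xi^\top\Sigma_{j-1}\xi\le(T+1)\theta^{2T}$ and $|c_{\tau_j}^\top\xi|>(\theta')^T$. By the Cauchy–Schwarz inequality,
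$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=1+c_{\tau_j}^\top\Sigma_{j-1}^{-1}c_{\tau_j}\ge\frac{(\theta'/\theta)^{2T}}{T+1}.$$
On the other hand, $\det\Sigma_k/\det\Sigma_0\le((T+2)\theta^{-2T})^n$. Once $(\theta'/\theta)^T\ge T+2$, it follows that
$$k\le\frac{3n\ln(1/\theta)}{\ln(\theta'/\theta)}.$$

Apart from Lemma 2, the proof of Theorem 1a) used compactness only to stay in the region where (4) holds. Here (4) holds globally, and (6) has a minimizer by coercivity. So for exponentially detectable linear systems, Theorem 1a) holds with $\mathbb X=\mathbb W=\mathbb R^n$, including unstable and time-varying ones. The horizon $T_0$ is explicit, and it is $O(n)$ for fixed $L,p,\delta,\lambda,\mu$.

The scalar system $x_{t+1}=2x_t+w_t$, $h(x)=x$, shows why the exponent in (6) decreases with $T$. Replace $1/T$ by a fixed $\alpha\in(0,1]$, and fix an integer $k>1/\alpha$. Let the true state and the prior be zero. Suppose that the last $k$ readings are outliers following $\chi_\tau=2^{\tau-T}$, and that all other readings are zero. The cost of $\boldsymbol\chi$ minus the cost of the true trajectory is
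$$b\,2^{-\alpha T}+\frac1{T+1}\Big(\sum_{j=k}^T2^{-\alpha j}-\sum_{j=0}^{k-1}2^{-\alpha j}\Big),$$
which is negative for large $T$. With independent outliers of probability $\rho$, the true trajectory therefore fails to be optimal with probability at least $\rho^k$, however long the horizon is.

### B. A nonlinear system

Consider the single-output system
$$\begin{aligned}x_{j,t+1}&=x_{j+1,t}+\phi_j(x_{1,t},u_t)+w_{j,t},\qquad j<n,\\ x_{n,t+1}&=\phi_n(x_{1,t},u_t)+w_{n,t},\qquad\qquad h(x)=x_1,\end{aligned}$$
where the functions $\phi_j$ are analytic. This family contains the chaotic Hénon map. For $t\ge n$, the state is a Lipschitz function of the previous $n$ noise-free outputs and disturbances. So the system is exponentially detectable with every rate $\lambda$. Theorem 1 applies, for instance, if $90\%$ of the readings are lost and $49\%$ of the remaining ones are forged, at random times.

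Random timing is essential. Take $\phi_n=x_1$ and all other $\phi_j=0$, which gives a cyclic shift. Two initial states that differ only in their first entry produce different outputs once every $n$ steps. An adversary who chooses the times can report the two values alternately. Corrupting one reading in $2n$ then makes the two trajectories indistinguishable.

### C. A smooth system

**Theorem 3 (Smoothness is not enough).** For every $\rho\in(0,1/2)$ there is an exponentially detectable system with $f,h\in C^\infty$ for which no estimator is RGES with confidence greater than $1/2$ at margin $1-2\rho$.

*Proof.* Choose $\ell\ge3$ with $(1-\rho)^\ell\le\rho$. Let $\mathbb X\subset\mathbb C^2=\mathbb R^4$ consist of the origin and the points
$$(\vartheta,k):=(e^{2\pi\mathrm i\vartheta},e^{2\pi\mathrm ik/\ell}),\qquad\vartheta\in\mathbb R/\mathbb Z,\quad k\in\mathbb I_{0:\ell-1}.$$
There is no input or process disturbance. Let $f$ be a smooth map with
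$$f(0)=0,\qquad f(\vartheta,k)=(\vartheta,k+1)\ \text{ for }k<\ell-1,\qquad f(\vartheta,\ell-1)=(3\ell\vartheta,0).$$
Let $h(x)=\varphi(x)x$, where $\varphi\ge0$ is smooth. Choose $\varphi(\vartheta,k)$ to equal $1$ when $\vartheta$ lies in the arc $[k/\ell,(k+1)/\ell]$, and to vanish when $\vartheta$ is at distance at least $1/(3\ell)$ from that arc.

*Detectability.* Among any $2\ell$ consecutive times, a nonzero trajectory has one at which $h(x_\tau)=x_\tau$. All nonzero states lie on one sphere. So at that time, $|x_\tau-x'|\le2|h(x_\tau)-h(x')|$ for every $x'\in\mathbb X$. Since $f$ is Lipschitz on $\mathbb X$, (3) follows.

*Two experiments with the same data.* Divide time into blocks of $\ell$ slots. The middle third of each arc is mapped onto the whole circle by $\vartheta\mapsto3\ell\vartheta$. Hence, for any finite list of slots $k_0,k_1,\dots$, there is a nonzero trajectory whose output in block $j$ vanishes except at slot $k_j$.

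In the first experiment, the true state and the prior are zero. Each time is independently an outlier time with probability $\rho$. Choose $k_j$ uniformly among the outlier slots of block $j$. If there are none, call the block *empty* and choose $k_j$ uniformly among all slots. Let $\boldsymbol x'$ be the trajectory associated with $(k_j)$. Report $h(x'_\tau)$ in the nonempty blocks and zero in the empty blocks. Only readings at outlier times are altered.

In the second experiment, keep the same data and prior, but regard $\boldsymbol x'$ as the true trajectory. The outliers are now the slots $k_j$ of the empty blocks. By symmetry, the $k_j$ are independent of which blocks are empty. Given $\boldsymbol x'$ and the past statuses of this experiment, each time is thus an outlier time with probability at most $(1-\rho)^\ell\le\rho$.

Both experiments have margin $1-2\rho$ and $v^c=0$. If the confidence exceeds $1/2$, both instances of (8) hold at some common outcome. The first forces $\hat x_t=0$. The second then gives $\sqrt2\le C\mu^t\sqrt2$, which is false for large $t$. ∎

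## VII. Discussion

The gain in Theorem 2 grows polynomially in $1/\eta$, and polynomial growth cannot be avoided in general. Consider $x_{t+1}=2x_t+w_t$, $h(x)=x$, on $\mathbb X=\mathbb W=[-1,1]$, with independent losses of probability $\rho$. Compare the zero trajectory with the one driven by the single disturbance $w_{t-k}=2^{-k}$. They produce the same data when the last $k$ readings are lost. Hence $2\eta<\rho^k$ forces $C\ge2^{k-1}$. We have not tried to optimize the degree of the polynomial.

Problem (6) is nonconvex, and no efficient global solver is claimed. As in [3], exact optimality can be relaxed. If the computed cost exceeds the minimum by at most $\zeta$, the proof of Theorem 1a) goes through with $W+\zeta/q$ in place of $W$. Inequality (11) then holds with $2\Lambda$ in place of $\Lambda$ and with the additional term $(2\Lambda\zeta/q)^T$. A fixed optimality gap below $q/(2\Lambda)$ thus adds an error that is exponentially small in $T$.

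The weights $b,q$ and the constants $c,\Lambda$ can be computed from $L,p,\delta,\lambda,\mu$. For nonlinear systems, however, the proof gives no numerical value for $T_0$, because Lemma 4 is proved by contradiction.

## VIII. Conclusion

For analytic systems with bounded states, the detectability condition that gives exponentially stable MHE with reliable sensors also suffices when readings are lost or forged at random times. Clean readings need only be more likely than forged ones, and the penalty $|\cdot|^{1/T}$ attains this limit. Detectability, the positive margin, analyticity and random timing were each shown to be indispensable. Effective horizon bounds for nonlinear systems, and the case of systems that are i-IOSS without an exponential rate, remain open.

## Appendix: A Supporting Lemma and Its Proof

**Lemma 4.** Let $K\subset\mathbb R^d$ be compact and semialgebraic, and let $\mathbb U$ be compact. For each $k\ge0$, let $G_k(\pi;\boldsymbol u_{0:k-1})$ be real analytic near $K\times\mathbb U^k$. For all $R>0$ and $\beta\in(0,1)$, there is an integer $m\ge1$ with the following property. There do not exist $s\in(0,1/m]$, a sequence $\boldsymbol u$ in $\mathbb U$, integers $k_j\in[0,Rj]$ and points $\pi_j\in K$, for $j\in\mathbb I_{0:m}$, such that for every $j$,
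$$|G_{k_l}(\pi_j;\boldsymbol u)|\le s\ \text{ for all }l<j,\qquad|G_{k_j}(\pi_j;\boldsymbol u)|>s^\beta.\tag{15}$$

The proof uses Hahn series. These are formal sums $\sum_\alpha a_\alpha\mathsf t^\alpha$ whose exponents form a well-ordered subset of an ordered abelian group $\Gamma$. With coefficients in a commutative ring, they form a ring. The least exponent of a series $F$ is denoted by $\operatorname{ord}F$, with $\operatorname{ord}0=\infty$. With real coefficients they form an ordered field $\mathbb R((\mathsf t^\Gamma))$, in which $|F|\le|F'|$ implies $\operatorname{ord}F\ge\operatorname{ord}F'$. We need three published facts.

**(F1)** (Frisch [20].) The ring $\mathcal A$ of germs of real analytic functions along a compact semianalytic set $K\subset\mathbb R^d$ is Noetherian.

**(F2)** (Neumann's lemma; see [21, Sec. 1].) The monomials in finitely many series of positive order form a summable family. That is, the union of their supports is well ordered, and each exponent occurs in only finitely many of them. Such series can therefore be substituted into any formal power series.

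**(F3)** (van den Dries, Macintyre and Marker [21, Secs. 2–3].) Every model of the theory of the real field with restricted analytic functions embeds, with its order and analytic structure, into $\mathbb R((\mathsf t^\Gamma))$ for some divisible $\Gamma$. In that field, an analytic function is evaluated at a real point plus infinitesimals through its Taylor series. This applies in particular to every ultrapower of $\mathbb R$.

The division in step c) below is of the kind used by Ribenboim [22]. The conclusion of that step is modeled on the almost Noetherian property in rigid geometry, which goes back to Kiehl; see [23].

*Proof.* Increasing $\beta$ weakens (15), so we may assume that $\beta$ is rational. Suppose that data satisfying (15) exist for every $m$.

*a) Passing to a limit.* Take the ultraproduct of these data along a nonprincipal ultrafilter on the integers $m$, and apply (F3). For fixed $j$, the integer $k_j$ has only finitely many possible values, so its limit is an ordinary integer.

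We obtain a positive infinitesimal $s$, inputs $u_\tau$ and points $\pi_j$, with coordinates in $\mathbb R((\mathsf t^\Gamma))$, that satisfy (15) for all $j\ge0$. By compactness, $u_\tau$ and $\pi_j$ differ by infinitesimals from real points $u_\tau^\circ\in\mathbb U$ and $\pi_j^\circ\in K$.

Identify each rational number $\alpha$ with $\alpha\operatorname{ord}s\in\Gamma$. Then (15) gives
$$\operatorname{ord}G_{k_l}(\pi_j;\boldsymbol u)\ge1\ \text{ for }l<j,\qquad\operatorname{ord}G_{k_j}(\pi_j;\boldsymbol u)\le\beta.\tag{16}$$

*b) A ring of series.* Let $\mathcal R$ be the ring of Hahn series with nonnegative exponents and coefficients in $\mathcal A$. By (F2), the Taylor expansion in the inputs,
$$\hat G_j=\sum_{\mathbf a}\frac{\partial_u^{\mathbf a}G_{k_j}(\cdot\,;\boldsymbol u^\circ)}{\mathbf a!}\,(\boldsymbol u-\boldsymbol u^\circ)^{\mathbf a},$$
is an element of $\mathcal R$. Here $\mathbf a$ runs over multi-indices.

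For $F\in\mathcal R$, define $\mathrm{ev}_j(F)$ by replacing each coefficient with its Taylor series at $\pi_j^\circ$, evaluated at $\pi_j-\pi_j^\circ$. Products of summable families are summable. So by (F2), $\mathrm{ev}_j$ is a well-defined ring homomorphism from $\mathcal R$ to $\mathbb R((\mathsf t^\Gamma))$. It does not decrease orders. By (F3),
$$\mathrm{ev}_j(\hat G_l)=G_{k_l}(\pi_j;\boldsymbol u).$$

*c) Finite generation up to a small factor.* Let $I\subset\mathcal R$ be the ideal generated by all the $\hat G_j$. For $\alpha\ge0$ in $\Gamma$, put
$$I_\alpha=\{F\in I:\operatorname{ord}F\ge\alpha\}.$$
Let $J_\alpha\subset\mathcal A$ be the set of coefficients of $\mathsf t^\alpha$ in elements of $I_\alpha$. Each $J_\alpha$ is an ideal. For $\alpha\le\alpha'$ we have
$$\mathsf t^{\alpha'-\alpha}I_\alpha\subset I_{\alpha'},\tag{17}$$
and hence $J_\alpha\subset J_{\alpha'}$. We claim that, for $\alpha\le\alpha'$,
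$$J_\alpha=J_{\alpha'}\ \Longrightarrow\ I_\alpha\subset I'+I_{\alpha'}\ \text{ for some finitely generated ideal }I'\subset I.\tag{18}$$

By (F1), there are $F_1,\dots,F_r\in I_\alpha$ whose coefficients of $\mathsf t^\alpha$ generate $J_\alpha$. Divide a given $F\in I_\alpha$ by these elements, using transfinite recursion. If the current remainder has order $\alpha''<\alpha'$, its leading coefficient lies in $J_{\alpha''}=J_\alpha$. Cancel it by subtracting $\mathsf t^{\alpha''-\alpha}\sum_la_lF_l$ with suitable $a_l\in\mathcal A$. The orders treated in this way increase strictly.

At a limit stage, the multipliers of $F_l$ used so far have a well-ordered set of exponents, so they sum to some $Q_l\in\mathcal R$. The remainder $F-\sum_lQ_lF_l$ lies in $I$, and its order exceeds every order treated before. The recursion can thus continue. Since $\Gamma$ is a set, it must stop, and it stops with a remainder in $I_{\alpha'}$. This proves (18) with $I'=(F_1,\dots,F_r)$.

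Now fix a rational $\epsilon\in(0,1-\beta)$ and put $\alpha_0=0$. Suppose that a rational $\alpha_k$ has been chosen and that $J_{\alpha_k}\ne J_1$. Subdivide $[\alpha_k,1]$ by a rational grid of mesh at most $2^{-k-1}\epsilon$. Let $\alpha_{k+1}$ be the first grid point whose ideal differs from $J_{\alpha_k}$, and let $\alpha'_k$ be the preceding grid point. The ideals $J_{\alpha_k}$ increase strictly. By (F1), the construction therefore ends at some $\alpha_k$ with $J_{\alpha_k}=J_1$.

Apply (18) on each interval $[\alpha_k,\alpha'_k]$, apply (17) on each interval $[\alpha_k',\alpha_{k+1}]$, and apply (18) on the final interval ending at $1$. The intervals of the second kind have total length at most $\epsilon$. Consequently,
$$\mathsf t^\epsilon I\subset I''+I_1$$
for a finitely generated ideal $I''\subset I$.

*d) Contradiction.* For some $j$, the ideal $I''$ is contained in $(\hat G_0,\dots,\hat G_{j-1})$. Hence
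$$\mathsf t^\epsilon\hat G_j=\sum_{l<j}Q_l\hat G_l+F,\qquad Q_l\in\mathcal R,\quad\operatorname{ord}F\ge1.$$
Apply $\mathrm{ev}_j$. By (16), the right side has order at least $1$, while the left side has order at most $\epsilon+\beta<1$. This contradiction proves the lemma. ∎

## References

[1] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems & Control Letters*, vol. 29, 1997.

[2] J. B. Rawlings and L. Ji, "Optimization-based state estimation: Current status and some new results," *J. Process Control*, vol. 22, 2012.

[3] W. Hu, "Robust stability of optimization-based state estimation," arXiv:1702.01903, 2017.

[4] M. A. Müller, "Nonlinear moving horizon estimation in the presence of bounded disturbances," *Automatica*, vol. 79, 2017.

[5] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, vol. 59, 2021.

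[6] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 2023.

[7] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] A. Alessandri and M. Awawdeh, "Moving-horizon estimation with guaranteed robustness for discrete-time linear systems and measurements subject to outliers," *Automatica*, vol. 67, 2016.

[9] J. Yao, Z. Huang, X. Li, and X. Yin, "Online outlier-resilient data-driven moving horizon estimation for linear discrete-time systems," arXiv:2611.32279, 2026.

[10] W. Cao et al., "Robust Bayesian inference for moving horizon estimation," arXiv:2210.02166, 2022.

[11] N. Deniz, G. Sánchez, F. Auat Cheein, and L. Giovanini, "Outlier-robust nonlinear moving horizon estimation using adaptive loss functions," arXiv:2604.04862, 2026.

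[12] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[13] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based nonlinear detectability for discrete-time systems," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[14] S. Kar, B. Sinopoli, and J. M. F. Moura, "Kalman filtering with intermittent observations: Weak convergence to a stationary distribution," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[15] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Kalman filtering with adversarial corruptions," in *Proc. ACM Symp. Theory of Computing*, 2022; arXiv:2111.06395.

[16] M. Wang, W. Xu, and A. Tang, "The limits of error correction with $\ell_p$ decoding," in *Proc. IEEE Int. Symp. Information Theory*, 2010.

[17] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Advances in Neural Information Processing Systems*, 2013.

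[18] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," Univ. of California, Santa Cruz, Tech. Rep., 1986.

[19] E. D. Sontag, "On the observability of polynomial systems, I: Finite-time problems," *SIAM J. Control Optim.*, vol. 17, 1979.

[20] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[21] L. van den Dries, A. Macintyre, and D. Marker, "The elementary theory of restricted analytic fields with exponentiation," *Ann. of Math.*, vol. 140, 1994.

[22] P. Ribenboim, "Noetherian rings of generalized power series," *J. Pure Appl. Algebra*, vol. 79, 1992.

[23] B. Zavyalov, "Almost coherent modules and almost coherent sheaves," arXiv:2110.10773, 2021.
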